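# On the limits of center-Lipschitz conditions in the semi-local convergence of multi-point Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Newton method that keeps each derivative for $k$ substeps, under a center-Lipschitz condition with constant $2K_0$ and a restricted Lipschitz condition with constant $2K\ge 2K_0$. Let $\eta$ bound the first correction, with $4K_0\eta\le1$. We use an explicit number $\Theta$ comparable to $(K/K_0)(1-\sqrt{1-4K_0\eta})^{k+1}$. The condition $\Theta\le 1/2$ gives convergence in every Banach space, and $1/2$ is the best absolute constant, already in Euclidean $\mathbb R^3$. For every fixed ratio $K/K_0>1$, the optimal bound on $2K_0\eta$ falls short of $1/2$ by an amount of exact order $k^{-2}$ as $k\to\infty$. On the real line the best absolute constant is $2$. For even $k$ and $2K_0\eta\ge\sqrt2-1$, convergence is guaranteed on the line if and only if $\Theta<2$.

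**AMS Subject Classification:** 65J15, 65H10, 47J25.

**Key Words:** Multi-point iterative methods; frozen derivative; center-Lipschitz condition; semi-local convergence; lower bounds.

## 1 Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\Omega\subset\mathcal X$ is open, and $\mathcal H:\Omega\to\mathcal Y$ is continuously Fréchet differentiable. We write $U(w,d)$ and $\bar U(w,d)$ for the open and closed balls of center $w$ and radius $d$.

To solve $\mathcal H(x)=0$ with few derivative evaluations, one can fix $k\ge1$ and use the method of Traub and Shamanskii [13]:

$$v_n^{(0)}=u_n,\qquad v_n^{(j+1)}=v_n^{(j)}-\mathcal H'(u_n)^{-1}\mathcal H(v_n^{(j)})\quad(0\le j<k),\qquad u_{n+1}=v_n^{(k)}. \tag{1.1}$$

The passage from $u_n$ to $u_{n+1}$ is a *cycle*. We say that the method *converges* if every substep is defined and $\{u_n\}$ tends to a zero of $\mathcal H$. Otherwise it *fails*.

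We work under the following conditions (C), where $\eta>0$ and $K\ge K_0>0$.

(c1) $\mathcal H'(u_0)$ is invertible and $\|\mathcal H'(u_0)^{-1}\mathcal H(u_0)\|\le\eta$.

(c2) $\bar U(u_0,\frac1{2K_0})\subset\Omega$, and for $x\in\Omega$,
$$\|\mathcal H'(u_0)^{-1}(\mathcal H'(x)-\mathcal H'(u_0))\|\le 2K_0\|x-u_0\|.$$

(c3) For $x,y\in U(u_0,\frac1{2K_0})$,
$$\|\mathcal H'(u_0)^{-1}(\mathcal H'(x)-\mathcal H'(y))\|\le 2K\|x-y\|.$$

These are the semi-local hypotheses of Argyros and George [3, Theorem 3.2], with the ball inclusion made explicit. They state them for divided differences. For the integral divided difference on a convex domain the two forms are equivalent. Put

$$h=2K_0\eta,\qquad \mu=K/K_0 .$$

A zero exists if $h\le 1/2$, whatever $\mu$ is. The classical condition for convergence of (1.1) is $\mu h\le1/2$ [5, 10]. Further analyses appear in [2, 3, 8]. The criterion of [3, Lemma 3.1] still forces $\mu h<2$ for every $k$. For $k=1$, the criterion of [4] allows $h$ of order $\mu^{-1/2}$, and those of [6, 7] allow $h$ up to about $0.17$ without (c3).

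We ask how far criteria in terms of $\eta,K_0,K$ and $k$ can be improved. For $h\le 1/2$, define

$$t_0=0,\qquad t_{j+1}=h+\frac{t_j^2}2,\qquad t_*=1-\sqrt{1-2h},\qquad \Theta=\frac{\mu\,(t_{k+1}-t_k)}{(1-t_k)^2}. \tag{1.2}$$

We show that $\frac14\mu t_*^{k+1}\le\Theta\le2\mu t_*^{k+1}$ and prove the following.

1. If $\Theta\le1/2$, the method converges in every Banach space (Theorem 2.3).
2. On the real line, $\Theta<2$ suffices (Theorem 3.2). In particular, $h\le1/2$ suffices there whenever $K<4K_0$.
3. Let $t_k\ge1/2$, which holds if $k\ge2$ and $h\ge\sqrt2-1$. The method can then fail on the line if $\Theta\ge2$ and $k$ is even, or if $\Theta\ge4$ and $k$ is odd (Theorem 3.3). In this range, statement 2 is exact for even $k$, and statement 1 gives the largest admissible $K$ within a factor $8$.
4. For every $\mu>1$ and all large $k$, the method can fail in Euclidean $\mathbb R^3$ with $h=\frac12-c(\mu)k^{-2}$, where $c(\mu)>0$ (Theorem 4.2). Hence no larger absolute constant can replace $1/2$ in statement 1.

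Statement 1 combines two classical majorant arguments. The idea of using modified Newton steps under a center condition to obtain a new starting point is found in Argyros [1]. Our main contributions are statements 2–4. The constant $2$ recalls Mysovskikh's theorem for Newton's method [9], which assumes a uniform bound on the inverse derivative. Piecewise quadratic two-cycles are a familiar way to prove sharpness of local results for Newton's method (see [14], and [12] for recent work).

Section 2 gives the sufficient conditions in Banach spaces. Sections 3 and 4 treat $\mathbb R$ and $\mathbb R^3$. Section 5 finds the limit of the optimal threshold as $k\to\infty$, uniformly in $\mu$. Examples and conclusions are in Sections 6 and 7.

## 2 Semi-local convergence

Method (1.1) is invariant under affine changes of variable and under invertible linear maps of the range. We may therefore replace $\mathcal H$ by
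$$F(z)=2K_0\,\mathcal H'(u_0)^{-1}\mathcal H\big(u_0+z/(2K_0)\big).$$
With $U=U(0,1)$ and $u_0=0$, conditions (C) become

$$\|F(0)\|\le h,\qquad \|F'(z)-I\|\le\|z\|,\qquad \|F'(z)-F'(z')\|\le\mu\|z-z'\|\quad(z,z'\in U). \tag{2.1}$$

In particular, $\|F'(z)^{-1}\|\le 1/(1-\|z\|)$ on $U$. In Sections 2 and 3 we assume $h\le1/2$ and write

$$\Phi(t)=t-\frac{t^2}2,\qquad f(t)=h-\Phi(t),\qquad \sigma=1-t_k,\qquad r=f(t_k)=t_{k+1}-t_k .$$

Thus $\Theta=\mu r/\sigma^2$. The function

$$\frac{f(t)}{(1-t)^2}=\frac12\left(1-\frac{1-2h}{(1-t)^2}\right) \tag{2.2}$$

is nonincreasing on $[0,1)$ and at most $1/2$. Hence $\Theta\le\mu/2$.

**LEMMA 2.1** *For $j\ge0$ we have $0<t_*-t_j\le\min\{t_*^{j+1},2/(j+2)\}$. Moreover,*

$$\tfrac14\,\mu t_*^{k+1}\le\Theta\le2\,\mu t_*^{k+1}. \tag{2.3}$$

**Proof.** The numbers $d_j=t_*-t_j$ satisfy $d_0=t_*$ and $d_{j+1}=d_j(t_*-d_j/2)$. So $0<d_{j+1}\le t_*d_j$ and $1/d_{j+1}\ge1/d_j+1/2$, which proves the first assertion.

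Let $t_{**}=2-t_*$ be the other zero of $f$, and put $w_j=(t_*-t_j)/(t_{**}-t_j)$. Then $\Theta=2\mu w_k/(1+w_k)^2$, and

$$\frac{t_*w_j}{w_{j+1}}=\frac{t_*(t_{**}+t_j)}{t_*+t_j}=1+\frac{(1-t_*)d_j}{t_*+t_j}\in\big[1,\;1+(1-t_*)t_*^j\big].$$

The product of these factors over $j<k$ lies in $[1,e]$. Since $t_*/2\le w_0\le t_*$, we get $t_*^{k+1}/(2e)\le w_k\le t_*^{k+1}$. Now (2.3) follows, because $w/(1+w)^2$ increases on $[0,1]$ and $e(1+\frac1{2e})^2<4$. □

The next lemma is the standard estimate for the modified Newton method.

**LEMMA 2.2** *Under (c1) and (c2), the first cycle stays in $\bar U(0,t_k)$ and $\|F(u_1)\|\le r$. Also, $F$ has a zero $x_*$ with $\|x_*\|\le t_*$.*

**Proof.** Let $G=I-F$, $v_0=0$ and $v_{j+1}=G(v_j)$. We have $\|v_1\|\le t_1$ and $\|G'(z)\|\le\|z\|$. By induction,

$$\|v_{j+1}-v_j\|\le\int_{t_{j-1}}^{t_j}t\,dt=t_{j+1}-t_j\qquad(j\ge1).$$

The assertions follow, since $u_1=v_k$, $F(v_j)=v_j-v_{j+1}$ and $\{v_j\}$ is a Cauchy sequence. □

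**THEOREM 2.3** *Suppose that (C) holds, $h\le1/2$ and $\Theta\le1/2$. Then method (1.1) stays in $U$ and converges. The inequality $\Theta\le 1/2$ holds in particular if*

$$4K\big(1-\sqrt{1-4K_0\eta}\big)^{k+1}\le K_0. \tag{2.4}$$

**Proof.** The polynomial $g(s)=r-\sigma s+\mu s^2/2$ has a least zero $s_*\le\sigma/\mu\le\sigma$. Number the points from $u_1$ onward as $z_0=u_1,z_1,\dots$, so that
$$z_{i+1}=z_i-F'(z_{p})^{-1}F(z_i),\qquad p=p(i)=k\lfloor i/k\rfloor.$$
Define $s_0=0$ and $s_{i+1}=s_i+g(s_i)/(\sigma-\mu s_p)$. Each increment is at least $g(s_i)/\sigma$ and at most the Newton increment of $g$ at $s_i$. Hence $s_i<s_*$ and $s_i\uparrow s_*$.

We prove by induction that $\|F(z_i)\|\le g(s_i)$ and $\|z_{i+1}-z_i\|\le s_{i+1}-s_i$. Lemma 2.2 gives the first inequality for $i=0$. The first inequality implies the second, because $\|z_p\|\le t_k+s_p$ gives

$$\|F'(z_p)^{-1}\|\le\frac1{\sigma-s_p}\le\frac1{\sigma-\mu s_p}.$$

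It follows that $\|z_{i+1}\|\le t_k+s_{i+1}<1$. Finally,

$$\begin{aligned}\|F(z_{i+1})\|&=\Big\|\int_0^1\big[F'(z_i+\theta(z_{i+1}-z_i))-F'(z_p)\big](z_{i+1}-z_i)\,d\theta\Big\|\\&\le\mu\int_{s_i}^{s_{i+1}}(s-s_p)\,ds=g(s_{i+1}).\end{aligned}$$

Thus $\{z_i\}$ converges to a zero of $F$. The last assertion follows from (2.3). □

For small $h$, condition (c3) can be dropped.

**PROPOSITION 2.4** *If (c1) and (c2) hold and $h+r<5/18$, then method (1.1) converges. The inequality holds whenever $h<5/18-3^{-(k+1)}$.*

**Proof.** Choose $\rho\in(0,1/3)$ with $\Phi(\rho)=h+r$. Since $\|F(z)\|\ge\Phi(\|z\|)-h$ on $U$, the set $S=\{z\in U:\|F(z)\|\le r\}$ lies in $\bar U(0,\rho)$. It contains $u_1$.

Let $u,z\in S$ and $\Delta=-F'(u)^{-1}F(z)$. If $0\le\theta\le1$ and the segment from $z$ to $z+\theta\Delta$ lies in $\bar U(0,1/3)$, then

$$\|F(z+\theta\Delta)\|\le(1-\theta+\theta q)\|F(z)\|,\qquad q=\frac{1/3+\rho}{1-\rho}<1 .$$

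So $z+\theta\Delta\in S$, and the segment cannot reach the sphere of radius $1/3$. Hence $z+\Delta\in S$ and $\|F(z+\Delta)\|\le q\|F(z)\|$. After $u_1$, the residuals and corrections therefore decay geometrically.

For the last assertion, $h<5/18$ gives $t_*<1/3$, so $r\le t_*-t_k\le3^{-(k+1)}$. □

## 3 Convergence and lower bounds on the real line

We first find an interval that every cycle preserves.

**LEMMA 3.1** *Let $F:\mathbb R\to\mathbb R$ have a $\mu$-Lipschitz derivative with $\inf F'>0$, and let $x_*$ be its zero. Let $J$ be the component containing $x_*$ of*
$$\{x:\ \mu|F(x)|<2F'(x)^2\}.$$
*For $u\in J\setminus\{x_*\}$, put $T(x)=x-F(x)/F'(u)$. Then*

$$T^j(u)\in J\quad\text{and}\quad|F(T^j(u))|<|F(u)|\qquad(j\ge1). \tag{3.1}$$

*Consequently, method (1.1) converges from every point of $J$, for every $k$.*

**Proof.** By an affine change of variable and a scaling of $F$, assume $u=0$, $F(0)=-1$ and $F'(0)=1$. The quotient $\mu|F|/F'^2$ is invariant, so the new Lipschitz constant is some $m<2$. Now $T(x)=x-F(x)$.

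*The residual.* Let $X=F^{-1}$. The derivative of $F'(X(y))^2$ is $2F''(X(y))$ almost everywhere. Hence $F'(X(y))^2<5+4y$ for $y>-1$. So $X'>Y'$ on $(-1,1]$, where $Y(y)=(\sqrt{5+4y}-1)/2$.

Note that $y=Y^2+Y-1$, $Y(-1)=X(-1)=0$ and $Y(1)=1$. For $-1\le y<1$ and $x=X(y)$, we obtain

$$T(x)\ge Y(y)-y=1-Y(y)^2>0,\qquad X(1)-T(x)>1-Y(y)+y=Y(y)^2\ge0 .$$

Thus $|F(T(x))|<1$. By induction, $T^j(0)>0$ and $|F(T^j(0))|<1$ for $j\ge1$.

*The interval.* Let $w$ be the right endpoint of $J$. We may assume that it is finite. With $b=F'(w)$, we have $F(w)=2b^2/m>b^2$. It suffices to show that $T<w$ on $[0,w)$. This is clear on $[x_*,w)$.

Let $x$ maximize $T$ on $[0,x_*]$, and suppose $T(x)\ge w$. Then $x=0$ or $x$ is an interior critical point of $T$. In both cases $F'(x)=1$. Put $y=-F(x)\in(0,1]$ and $l=w-x\le y$. Integrating $F'(t)\le\min\{1+2(t-x),\,b+2(w-t)\}$ over $[x,w]$ gives

$$F(w)+y\le\frac{l(1+b)}2+\frac{l^2}2-\frac{(1-b)^2}8 .$$

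Since $l\le y\le1$, it follows that

$$F(w)\le\frac{y(b-1+y)}2-\frac{(1-b)^2}8\le\frac b2-\frac{(1-b)^2}8=b^2-\frac{(3b-1)^2}8\le b^2 .$$

This contradiction proves (3.1).

*Convergence.* The numbers $|F(u_n)|$ do not increase. On each side of $x_*$, the first $u_n$ on that side is therefore the farthest from $x_*$. So $\{u_n\}$ lies in a compact subset of $J$. By continuity, a cycle started at a limit point leaves $|F|$ unchanged. By (3.1), that point is $x_*$. □

**THEOREM 3.2** *Let $\mathcal X=\mathcal Y=\mathbb R$. If (C) holds, $h\le1/2$ and $\Theta<2$, then method (1.1) converges. In particular, it converges for every $k$ if $4K_0\eta\le1$ and $K<4K_0$.*

**Proof.** Let $x_*$ be the zero from Lemma 2.2. We may replace $F(x)$ by $-F(-x)$ when convenient.

Suppose first that $|x_*|=1$, say $x_*=1$. Then $F(0)\ge-1/2$ and $F'(x)\ge1-x$ force $F(x)=-(1-x)^2/2$ on $[0,1]$. The iterates increase to $1$, by the argument used for $\{s_i\}$ in Theorem 2.3.

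Now let $|x_*|<1$, and put $\rho=\frac12(1+\max\{t_k,|x_*|\})<1$. Outside $[-\rho,\rho]$, replace $F$ by its tangent lines at $\pm\rho$. Lemma 3.1 applies to the new function. We show that $u_1\in J$ and that the iterates never leave $[-\rho,\rho]$.

We may assume $u_1<x_*$. For $x\in[u_1,x_*]$, put $y=\max\{x,t_k\}$. Then

$$|x|\le y,\qquad F'(x)\ge1-y,\qquad|F(x)|\le f(y). \tag{3.2}$$

If $x\le t_k$, the last inequality follows from $|F(x)|\le|F(u_1)|\le r$. If $x>t_k$, it follows from $-f(x)\le F(x)\le0$. By (2.2), $\mu|F(x)|/F'(x)^2\le\Theta<2$. Hence $u_1\in J$.

By (3.1), all later points are at least $u_1\ge-\rho$. If $u_n\ge x_*$, the points of its cycle are at most $u_n$. If $u_n<x_*$, they are at least $u_n$. In this second case, a substep from $x\ge x_*$ does not move to the right. For a substep from $x\in[u_n,x_*)$, we have $|u_n|\le y$. By (3.2) and (2.2), the new point is at most

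$$y+\frac{f(y)}{1-y}\le\frac{1+y}2\le\rho .$$

So the modification of $F$ does not affect the iterates, and Lemma 3.1 completes the proof. □

For the converse, define

$$c(a)=\begin{cases}2,& 1/2\le a<1,\\[2pt] \dfrac{2a^2}{(3a-1)(1-a)},&1/3<a<1/2.\end{cases}$$

Note that $c(a)\le\max\{2,1/(3a-1)\}$.

**THEOREM 3.3** *Let $h\le 1/2$ and $t_k>1/3$. Suppose that $\Theta\ge c(t_k)$ if $k$ is even, and $\Theta\ge2c(t_k)$ if $k$ is odd. Then there is $F:\mathbb R\to\mathbb R$, with $\inf F'>0$ and satisfying (2.1) on the whole line, for which method (1.1) is defined and $|F(u_n)|=r>0$ for all $n\ge1$.*

**Proof.** Put $a=t_k$, $d=r/\sigma$ and $M=c(a)\sigma/d=c(a)\mu/\Theta$. On $[0,d]$, let $\phi(s)=\min\{Ms,2a\}$. Then

$$\int_0^d\phi(s)\,ds=\sigma d .$$

Indeed, the integral is $Md^2/2$ if $a\ge1/2$, and $2ad-2a^2/M$ if $a<1/2$.

For odd $k$, replace $\phi(s)$ by $\phi(2\min\{s,d-s\})$. This preserves the integral and makes $\phi(d)=0$. For either parity, $\phi$ is $\mu$-Lipschitz. Define $F$ by $F(0)=-h$ and

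$$F'(x)=\begin{cases}1,&x\le0,\\ 1-x,&0\le x\le a,\\ \sigma+\phi(\min\{x-a,d\}),&x\ge a.\end{cases}$$

Then $F'\ge\sigma$ and $F'$ is $\mu$-Lipschitz. Also $|F'(x)-1|\le|x|$, because $0\le\phi\le2a$.

Since $F=-f$ on $[0,a]$, the first cycle ends at $u_1=a$. We have $F(a)=-r$, $F(a+d)=r$ and $F'(a)=\sigma$. A substep with frozen derivative $\sigma$ therefore interchanges $a$ and $a+d$. For even $k$, this gives $u_n=a$ for all $n\ge1$. For odd $k$, we also have $F'(a+d)=\sigma$, so $u_n$ alternates between the two points. □

**REMARK 3.4** The proof of Theorem 2.3 uses the Lipschitz condition only on $U(u_1,s_*)$, where $s_*\le2r/\sigma\le2(t_*-t_k)\le2t_*^{k+1}$. The functions of Theorem 3.3 satisfy it everywhere. They therefore limit every criterion in terms of $\eta,K_0,K,k$, whichever restricted region is used to define $K$.

## 4 A lower bound in three dimensions

We now show that the method can fail with $h<1/2$ when $K/K_0$ is arbitrarily close to $1$. In the example, the first cycle follows an axis. A weak rotation about this axis makes the second cycle unstable in the transverse plane. The next derivative is then evaluated at a point whose Newton step leaves the domain.

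Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, with Euclidean norm $|\cdot|$ and real inner product $\langle\cdot,\cdot\rangle$. Let $\nu,\ell\in(0,1]$. For a point $(x,y)$, write $s=1-x$, $p=s/\ell$ and $q=y/\ell$. Define

$$\begin{aligned}\psi(x,y)&=\tfrac12\big(s-\tfrac14s^2\big)|y|^2+\nu\ell^3(1-e^{-p})(1-e^{-|q|^2}),\\ V(x,y)&=i\ell^2p^2e^{-p-|q|^2}q,\\ P&=\big(-\partial_x\psi,\ \nabla_y\psi+\nu^2V\big).\end{aligned}$$

The map $P$ vanishes on the axis $y=0$. Its form uses the classical fact that a saddle function generates a monotone operator [11].

**LEMMA 4.1** *There are absolute constants $C_0,\nu_0>0$ such that, for $\nu\le\nu_0$ and all $\ell\in(0,1]$,*

$$\|P''\|\le C_0\quad\text{and}\quad\|I-\nu P'\|\le1\qquad\text{on }\bar U .$$

**Proof.** Here $C$ denotes absolute constants. Apart from a fixed polynomial, $P$ is $\ell^2$ times a function of $(p,q)$ whose second derivatives are uniformly bounded for $p\ge0$. This proves the first bound.

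On $\bar U$ we have $0\le s\le2$ and $|y|^2\le2s$. Put $m=\ell e^{-p}(1-e^{-|q|^2})$, so that $0\le m\le|y|$. Differentiation gives

$$-\psi_{xx}=\tfrac14|y|^2+\nu m,\qquad|\psi_{xy}|\le C|y|,\qquad\big\|\psi_{yy}-(s-\tfrac14s^2)I\big\|\le C\nu s,$$

$$\|V_y\|\le Cs,\qquad|V_x|=|2p-p^2|e^{-p-|q|^2}|y|\le C\min\{|y|,\sqrt{sm}\}.$$

The last estimate uses $(2p-p^2)^2e^{-p}\le Cp$ and $|q|^2e^{-|q|^2}\le1-e^{-|q|^2}$.

For $\xi=(\xi_1,\xi_2)\in\mathbb R\times\mathbb C$, let $E=|y|^2\xi_1^2+s|\xi_2|^2$. The mixed derivatives of $\psi$ cancel in $\langle P'\xi,\xi\rangle$. Hence, for small $\nu$,

$$\langle P'\xi,\xi\rangle\ge\big(\tfrac14|y|^2+\nu m\big)\xi_1^2+\big(\tfrac12-C\nu\big)s|\xi_2|^2-C\nu^2\big(m\xi_1^2+s|\xi_2|^2\big)\ge\tfrac14E .$$

Also $|P'\xi|\le C(|y||\xi_1|+(|y|+s)|\xi_2|)$, so $|P'\xi|^2\le CE$. For small $\nu$ we conclude that
$$|\xi-\nu P'\xi|^2\le|\xi|^2-\tfrac12\nu E+C\nu^2E\le|\xi|^2.\qquad\square$$

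**THEOREM 4.2** *For every $\mu>1$ there are $c_\mu>0$ and $k_\mu$ with the following property. For every $k\ge k_\mu$ there are an open ball $\Omega\supset\bar U$ in Euclidean $\mathbb R^3$ and a $C^\infty$ map $F:\Omega\to\mathbb R^3$, satisfying (2.1) on all of $\Omega$ with*

$$h=\frac12-\frac{c_\mu}{k^2},$$

*such that one of the first $2k+1$ substeps of method (1.1) leaves $\Omega$.*

**Proof.** We first fix a small $\nu\le\nu_0$ with $1+2C_0\nu<\mu$. We then fix a small $\delta>0$, depending on $\nu$, and finally take $k$ large. The constants $C$ and those implied by $O(\cdot)$ may depend on $\nu$, but not on $\delta$, $k$ or the parameter $\tau$ below.

*Step 1: the operator.* Put $\varepsilon=\delta^4/k^2$ and $h=(1-\varepsilon)/2$. Let

$$x_0=0,\qquad x_{j+1}=h(1+x_j^2),\qquad\ell=1-x_k .$$

Let $\bar x_j$ be the same sequence with $h=1/2$. By induction, $0\le\bar x_j-x_j\le j\varepsilon$. The increments of $1/(1-\bar x_j)$ equal $1/(1+\bar x_j)\in[\frac12,1]$. Hence

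$$\frac1{k+1}\le\ell\le\frac3k,\qquad\gamma:=\frac\varepsilon{\ell^2}\le4\delta^4. \tag{4.1}$$

We take $k$ large enough that $\ell\le\delta^4$.

Let $Q(x,y)=(x^2-|y|^2,\,2xy)$. Then $|Q(z)|=|z|^2$, and

$$\tfrac14|Q'(z)\xi|^2=x^2|\xi|^2+\xi_1^2|y|^2+\langle y,\xi_2\rangle^2\le|z|^2|\xi|^2 .$$

So $\|Q'(z)\|\le2|z|$ and $\|Q''\|\le2$.

Put $\alpha=4e^{-2}\nu^3$, and let $R(x,y)=(x,e^{i\alpha\ell}y)$. Fix a smooth real function $\chi$ supported in $(\frac25,\frac35)$ and equal to $1$ near $\frac12$. For $0\le\tau\le\ell^2$ and $z=(x,y)$, define $F(z)=z-G(z)$, where

$$G(z)=h\Big[(1,0)+R\big(Q(z)-\nu P(Q(z))\big)\Big]+\Big(0,\ \tau\ell^2\chi\Big(\frac{1-x}\ell\Big)\Big).$$

By Lemma 4.1, the first and second derivatives of the first term are bounded on $\bar U$ by $(1-\varepsilon)|z|$ and $1+2C_0\nu$. The second term vanishes for $x\le2/5$. Its first and second derivatives are $O(\ell^3)$ and $O(\ell^2)$. Since $\ell^3/\varepsilon\to0$ as $k\to\infty$, for large $k$ we have

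$$|F(0)|=h,\qquad\|G'(z)\|\le(1-\varepsilon/2)|z|,\qquad\|G''(z)\|<\mu\qquad(z\in\bar U).$$

Thus $F'$ is invertible on $\bar U$. By compactness, (2.1) holds on $U(0,\varrho)$ for all $\varrho>1$ close enough to $1$.

It now suffices to find $\tau$ for which one of the first $2k+1$ substeps leaves $\bar U$, since we can then choose $\Omega=U(0,\varrho)$ to exclude that point. *Suppose that there is no such $\tau\in[0,\ell^2]$.*

*Step 2: rescaling.* The first cycle visits the points $(x_j,0)$, so $u_1=(1-\ell,0)$. Introduce coordinates $z=(1-\ell a,\ell b)$, and put $\hat F=\ell^{-2}(-F_1,F_2)$. In these coordinates we have method (1.1) for $\hat F$, and $u_1$ is $(a,b)=(1,0)$. Points of $\bar U$ have $a\ge0$.

At the point $Q(z)$, the variables in the definition of $P$ are
$$p=2a-\ell(a^2-|b|^2),\qquad q=2b(1-\ell a).$$
Substitution gives

$$\hat F_1=\frac{a^2}2-\gamma-\frac{1+2\nu}2|b|^2-\frac{\nu^2}2e^{-2a}\big(1-e^{-4|b|^2}\big)+O(\ell), \tag{4.2}$$

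$$\hat F_2=N(a,b)\,b-\tau\chi(a), \tag{4.3}$$

where

$$N=(1+2\nu)a+2\nu^2(1-e^{-2a})e^{-4|b|^2}+i\big(4\nu^3a^2e^{-2a-4|b|^2}-\alpha\big)+O(\ell). \tag{4.4}$$

With $\varepsilon=\gamma\ell^2$, both $\hat F_1$ and $N$ are smooth functions of $(a,|b|^2,\gamma,\ell)$, including at $\ell=0$. The remainders are therefore $O(\ell)$ together with their first derivatives in $(a,b)$, uniformly on bounded sets.

The derivative $\hat F'(1,0)$ is block diagonal. Its first block is $1+O(\ell)$. By the choice of $\alpha$, its second block is multiplication by $N_1+O(\ell)$, where $N_1=1+2\nu+2\nu^2(1-e^{-2})$ is real.

*Step 3: the second cycle.* Denote its points by $(a_j,b_j)$, $0\le j\le k$. By (4.1)–(4.3),

$$a_1=\tfrac12+O(\delta^4),\qquad b_1=0,\qquad a_2=\tfrac38+O(\delta^4),\qquad b_2=\tau/N(1,0).$$

Let $B(\tau)=\max_{j\le k}|b_j|$. This function is continuous, and $B(0)=0$.

Consider any $\tau$ with $B(\tau)\le\delta$. For $2\le j<k$ with $0\le a_j\le2/5$, we have

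$$a_{j+1}\le a_j-\tfrac12a_j^2+C|b_j|^2+C\delta^4,\qquad b_{j+1}=M_jb_j,\qquad M_j=1-\frac{N(a_j,b_j)}{N(1,0)}. \tag{4.5}$$

For small $\delta$, induction gives $a_j\le2/5$ for $2\le j\le k$. As $\nu$ and $\ell$ tend to zero, $M_j-(1-a_j)$ tends to zero uniformly. So we may assume $1/2\le|M_j|\le2$.

For any $\beta\in(0,1)$, the inequality $a^2/2\ge\beta a-\beta^2/2$ and (4.5) give

$$a_{j+1}\le(1-\beta)a_j+\tfrac12\beta^2+C|b_j|^2+C\delta^4. \tag{4.6}$$

Taking $\beta=\delta$, we get $a_j\le(1-\delta)^{j-2}+C\delta$. Hence $a_j\le C\delta$ for $j\ge j_0$, where $j_0\ge2$ depends only on $\delta$. By (4.4),

$$M_j=1+i\alpha/N_1+O(\delta)\qquad(j\ge j_0).$$

For small $\delta$, it follows that $|M_j|\ge\lambda:=|1+i\alpha/N_1|^{1/2}>1$ for $j\ge j_0$. Therefore

$$|b_k|\ge2^{-j_0}\lambda^{k-j_0}\tau .$$

For $\tau=\ell^2$ and large $k$, the right side exceeds $\delta$, by (4.1). Thus $B(\ell^2)>\delta$, and we can fix $\tau$ with $B(\tau)=\delta$.

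For $j\le j_0$ and large $k$, we have $|b_j|\le2^{j_0}\ell^2<\delta$. After $j_0$, the numbers $|b_j|$ increase by a factor of at least $\lambda$ per substep. Hence $|b_k|=\delta$, and $|b_j|\le\delta\lambda^{j-k}$ for $j\ge j_0$. Applying (4.6) with $\beta=\delta^2$ now gives

$$a_k\le(1-\delta^2)^{k-j_0}+C\delta^2+C\sum_{j=j_0}^{k-1}|b_j|^2 .$$

For large $k$, the point $u_2=(a,b)$ therefore satisfies

$$0\le a\le C\delta^2,\qquad|b|=\delta. \tag{4.7}$$

*Step 4: the next substep.* Put $\kappa=1+2\nu+4\nu^2$. At the point (4.7), formulas (4.2)–(4.4) give

$$\begin{aligned}\hat F_1&=-\tfrac12\kappa\delta^2+O(\delta^4),&\hat F_2&=-i\alpha b+O(\delta^3),\\ \partial_a\hat F_1&=a+4\nu^2\delta^2+O(\delta^4),&\partial_a\hat F_2&=\kappa b+O(\delta^3),\\ \partial_b\hat F_1&=-\kappa\langle b,\cdot\rangle+O(\delta^3),&\partial_b\hat F_2&=-i\alpha I+O(\delta^2).\end{aligned}$$

Let $(\Delta a,\Delta b)$ be the Newton correction at $u_2$. The second Newton equation gives

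$$\Delta b=-b+\frac{\kappa\,\Delta a}{i\alpha}\,b+O(\delta^3)(1+|\Delta a|).$$

The middle term is orthogonal to $b$. Substituting in the first Newton equation and dividing by $\delta^2$, we obtain

$$\Big(\frac a{\delta^2}+4\nu^2\Big)\Delta a=-\frac\kappa2+O(\delta^2)(1+|\Delta a|).$$

By (4.7), the coefficient on the left lies in $[4\nu^2,C]$. For small $\delta$, this forces $\Delta a\le-c'$, with $c'>0$ depending only on $\nu$. Then $a+\Delta a\le C\delta^2-c'<0$, so the new point lies outside $\bar U$.

This contradicts the supposition in Step 1 and proves the theorem with $c_\mu=\delta^4/2$. □

**REMARK 4.3** Since $\Theta\le\mu/2$ and $\mu>1$ is arbitrary, no larger absolute constant can replace $1/2$ as the bound on $\Theta$ in Theorem 2.3. For $1<\mu<4$, Theorem 3.2 shows that no scalar example can exhibit this failure.

## 5 The optimal threshold

Let $h_k(\mu)$ be the supremum of those $h$ for which method (1.1) converges for every problem satisfying (C) with parameters $h,\mu$, in all Banach spaces. The class of problems grows with $h$. The quadratic $F=-f$ has no real zero for $h>1/2$, so $h_k(\mu)\le1/2$.

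**THEOREM 5.1** *(a) For all $k\ge1$ and $\mu\ge1$, with $\theta=\max\{1/3,\ \mu^{-1/(k+1)}\}$,*

$$-\frac2{k+1}\le h_k(\mu)-\Big(\theta-\frac{\theta^2}2\Big)\le\frac{3+\log_2(k+1)}{k+1}.$$

*(b) For every fixed $\mu>1$, with $c_\mu>0$ from Theorem 4.2,*

$$\max\Big\{\sqrt{2c_\mu},\ \ln\frac\mu{16}\Big\}\le\liminf_{k\to\infty}k\sqrt{1-2h_k(\mu)}\le\limsup_{k\to\infty}k\sqrt{1-2h_k(\mu)}\le\ln(4\mu).$$

**Proof.** Put $n=k+1$. Recall that $h=\Phi(t_*)$, and that $\Phi$ is increasing and $1$-Lipschitz on $[0,1]$. By (2.4),

$$h_k(\mu)\ge\Phi\big((4\mu)^{-1/n}\big). \tag{5.1}$$

(a) The right side of (5.1) is at least $\Phi(\mu^{-1/n})-(\ln4)/n$. Proposition 2.4 gives $h_k(\mu)\ge\Phi(1/3)-3^{-n}$. Together these prove the lower bound.

For the upper bound, put $\delta=\log_2(8n)/n\ge4/n$. If $\theta+\delta>1$, then $h_k(\mu)\le\Phi(1)\le\Phi(\theta)+\delta$. Otherwise take $h=\Phi(\theta+\delta)$. Lemma 2.1 gives $t_k\ge1/3+2/n$, so $c(t_k)\le n$. Since $\mu\theta^n\ge1$ and $\theta\le1$, it also gives

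$$\Theta\ge\tfrac14\mu(\theta+\delta)^n\ge\tfrac14(1+\delta)^n\ge\tfrac14\,2^{\delta n}=2n .$$

By Theorem 3.3, $h_k(\mu)\le h\le\Phi(\theta)+\delta$.

(b) By (5.1), $\sqrt{1-2h_k(\mu)}\le1-(4\mu)^{-1/n}\le\ln(4\mu)/n$. The lower bound $\sqrt{2c_\mu}$ follows from Theorem 4.2.

If $\mu>16$, choose $h$ with $t_*=(16/\mu)^{1/n}$. By Lemma 2.1, $\Theta\ge4$, and $t_k\ge1/2$ for large $k$. Theorem 3.3 then gives $\sqrt{1-2h_k(\mu)}\ge1-(16/\mu)^{1/n}$, which proves the remaining bound. □

**REMARK 5.2** If $\mu=e^{\beta k}$ with fixed $\beta\ge0$, then $h_k(\mu)$ tends to $e^{-\beta}-\frac12e^{-2\beta}$ for $\beta\le\ln3$, and to $5/18$ for $\beta\ge\ln3$. In the limit, a subexponential ratio $K/K_0$ costs nothing, while beyond $3^k$ condition (c3) adds nothing to the center condition.

## 6 Numerical examples

**EXAMPLE 6.1** Let $h=0.48$ and $k=30$. Then $t_*=0.8$, $t_k>1/2$ and $t_*^{-31}\approx1009.7$. By (2.4), the method converges in every Banach space if $K/K_0\le250$. By (2.3) and Theorem 3.3, it can fail on the line if $K/K_0\ge8100$. The criterion of [3, Lemma 3.1] cannot hold unless $K/K_0<4.2$.

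**EXAMPLE 6.2** Let $h=1/2$, $k=2$ and $\mu=4$. The function of Theorem 3.3 has $F'(x)=1-x$ on $[0,\frac58]$ and $F'(x)=\frac38+4(x-\frac58)$ on $[\frac58,\frac{13}{16}]$. The substeps visit
$$0,\ \tfrac12,\ \tfrac58,\ \tfrac{13}{16},\ \tfrac58,\ \tfrac{13}{16},\ \dots$$
Thus $u_n=5/8$ for $n\ge1$, although $F(5/8)=-9/128$. So the inequality $K<4K_0$ in Theorem 3.2 must be strict.

**EXAMPLE 6.3** As in [3, Example 4.2], let $\mathcal H(x)=x^3-\xi$ on $\Omega=U(1,1-\xi)$, with $u_0=1$ and $0\le\xi<1/2$. The constants are
$$\eta=\frac{1-\xi}3,\qquad K_0=\frac{3-\xi}2,\qquad K=1+\frac1{3-\xi}.$$
For $\xi\ge2-\sqrt{5/2}=0.4188\ldots$, we have $h\le1/2$ and $1<\mu<4$. Theorem 3.2 gives convergence for every $k$. The ranges of $\xi$ reported in [3] for $k=2$ all lie above $0.59$.

## 7 Conclusion

Under conditions (C), with $h\le1/2$ and $t_k\ge1/2$, the largest ratio $K/K_0$ for which method (1.1) is guaranteed to converge lies between $\frac14t_*^{-(k+1)}$ and $16\,t_*^{-(k+1)}$. The best absolute bound on $\Theta$ is $1/2$ in Banach spaces and $2$ on the line. For every fixed $K/K_0>1$, the Banach space threshold stays below the existence threshold by an amount of order $k^{-2}$ as $k\to\infty$. We have not determined the exact value of $h_k(\mu)$ for individual $k$ and $\mu>1$, nor the exact scalar criterion when $k$ is odd or $t_k<1/2$.
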